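\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{a4wide}

\journal{arXiv}

\newcommand{\prob}{\text{Prob}}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setN}{\mathbb{N}}
\newcommand{\setQ}{\mathbb{Q}}
\newcommand{\emp}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cone}{\mathop{\mathrm{cone}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\allowdisplaybreaks
\begin{document}
\begin{frontmatter}
\title{Phantoms and the limits of maximum likelihood on i.i.d.\ estimation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study Maximum Likelihood on i.i.d.\ estimation problems whose densities are only assumed to be jointly measurable. Call a function a \emph{phantom} if, on almost every finite sample, log-likelihood ratios come arbitrarily close to dominating it. We show that the maximised average log-likelihood ratio either has upper limit $+\infty$ or converges almost surely to the largest mean of a phantom. When the limit is finite, the phantoms of largest mean determine exactly the limit points of the estimates whose log-likelihood is within $o(n)$ of the maximum, whether or not these estimates are consistent. With no finiteness assumption, we show that the true parameter is eventually more likely than every member of a set of rivals if and only if the number of observations needed to outweigh a single observation is integrable and the rescaled log-likelihood ratios have no non-zero phantom of non-negative mean. This yields a necessary and sufficient condition for the conclusion of Wald's consistency theorem. Lastly, when the supremum of the likelihood ratios has finite moments of all orders, we show that the probability of the rivals matching the true likelihood has the exponential rate of the worst phantom.
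\end{abstract}
\end{frontmatter}

\section{Introduction}\label{Sec:Intro}
Since Wald \cite{Wald1949}, the consistency of Maximum Likelihood (ML) has usually been proved by compactifying the parameter space and bounding the log-likelihood ratios by an integrable function. Kiefer and Wolfowitz \cite{KW1956} weakened the bound by taking observations in groups, Huber \cite{Huber1967} weakened it by normalising the ratios, and Perlman \cite{Perlman1972} combined the two devices. Later variants include \cite{Wang1985,Hess1996,RS2026}. Alongside these sufficient conditions stands a collection of problems on which ML fails \cite{NS1948,Bahadur1958,Hannan1960,Ferguson1982,LeCam1990}.

In their taxonomy of discrete estimation problems, Brand and Hendrey \cite{BH2019} show that all approximate ML estimators are strongly consistent precisely on the problems with \emph{distinctive likelihoods}. That property is defined by the limiting behaviour of the maximised likelihood. One is therefore led to ask what this behaviour can be, and which features of a model produce it. Even for independent and identically distributed (i.i.d.) observations, the published answers known to us are restricted. Perlman's converses \cite{Perlman1972} assume dominance conditions, and the criterion of Vapnik and Chervonenkis \cite[Chapter 3]{Vapnik1998} assumes bounded log-densities. Talagrand \cite{Talagrand1987} characterised the classes of functions obeying a uniform law of large numbers, but that law is two-sided and is not necessary for the consistency of ML. For a single function without moments, the one-sided question is answered by Kesten \cite{Kesten1970} and Erickson \cite{Erickson1973}.

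In this paper we treat arbitrary i.i.d.\ problems with jointly measurable densities, by means of two objects. A \emph{phantom} is a function that the log-likelihood ratios can match on almost every finite sample. It need not be a log-likelihood ratio itself, and its ``density'' may have total mass greater than one, but ML responds to it as if it were in the model. The \emph{leverage} of an observation is the number of fresh observations needed before the evidence against each parameter value outweighs what that one observation says in its favour. Our results are the following.
\begin{enumerate}
\item Over any Borel set of parameter values, the maximised average log-likelihood ratio either has upper limit $+\infty$ or converges almost surely to the largest mean of an integrable phantom (Theorem~\ref{T:limit}).
\item When this limit is finite, the estimates whose log-likelihood is within $o(n)$ of the maximum accumulate exactly where the phantoms of largest mean are located, and their fitted values at the data approach those phantoms (Theorem~\ref{T:estimates}).
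\item The true value is eventually more likely than every member of a Borel set of rivals if and only if the leverage is integrable and the rescaled log-likelihood ratios have no non-zero integrable phantom of non-negative mean (Theorem~\ref{T:refute}). The conclusion of Wald's theorem holds if and only if, in addition, zero is not a phantom of the unscaled ratios (Theorem~\ref{T:Wald}).
\item If the supremum of the likelihood ratios of one observation has finite moments of all orders, then the probability that the rivals match the true likelihood has the same exponential rate as for the worst phantom (Theorem~\ref{T:exponent}).
\end{enumerate}

The phantoms thus take the place of the compactification in Wald's method, and they are available in every model. The four results do not use the fact that the criterion is a likelihood, so they also cover misspecified models and general M-estimators. They do use independence. They also leave open the behaviour of the exact maximiser when the true value ties with another for the largest phantom mean, or when the upper limit is infinite near the true value.

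The idea of reading a witness off weak limits of parts of the empirical measure is in the spirit of Talagrand's \cite{Talagrand1996}, and of the treatment of independent sets in graph limits \cite{HR2020}. The exponential control of products of empirical measures follows the approach of \cite{ES2002}, and Lemma~\ref{L:reverse} adapts the time reversal of fluctuation theory \cite[Chapter XII]{Feller1971}. Error exponents for finite parameter spaces are given in \cite{CS2012}, and large deviations under a uniform law of large numbers in \cite{Wu1994}.

Section~\ref{Sec:Def} fixes the setting. Section~\ref{Sec:Phantom} introduces phantoms and shows how to extract one from a sequence of fits. Section~\ref{Sec:Leverage} introduces leverage and decides when the true value wins. Section~\ref{Sec:Limit} finds the limits of the maximised likelihood and of the estimates, and the error exponent. Section~\ref{Sec:Distinct} applies these results to Wald's theorem and to discrete problems.

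\section{Definitions}\label{Sec:Def}
\subsection{Estimation Problems}
\begin{defi}
An \emph{i.i.d.\ estimation problem} consists of a Polish observation space $X$, a parameter space $\Theta$ that is a Borel subset of a Polish space, and probability densities $p_\theta(x)$ with respect to a $\sigma$-finite measure on $X$, finite and jointly Borel in $(\theta,x)$. The problem is \emph{discrete} if $X$ and $\Theta$ are countable.
\end{defi}

We fix the true value $\theta$ and write $P$ for its distribution, so that the observations $\bx_1,\bx_2,\ldots$ are independent with law $P$. We write $\bx_{m:n}$ for $(\bx_m,\ldots,\bx_n)$, $L_n(\theta')$ for the likelihood of $\theta'$ given $\bx_{1:n}$, and $\emp_n$ for the empirical measure of $\bx_{1:n}$. The integral of $f$ under a measure $Q$ is $Qf$, and $f^+,f^-\ge0$ are the positive and negative parts of $f$. Integrability refers to $P$.

For a Borel set $A\subseteq\Theta$, let $\cF_A$ consist of the functions $f_{\theta'}\defeq\log(p_{\theta'}/p_\theta)$, $\theta'\in A$, set to $0$ on the $P$-null set where $p_\theta=0$. Most of our arguments need only the following structure.

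\begin{defi}
A \emph{class} is a family $\cF=(f_\alpha)_{\alpha\in A}$ of functions from $X$ to $[-\infty,\infty)$, where $A$ is a standard Borel space and $(\alpha,x)\mapsto f_\alpha(x)$ is Borel. For a class $\cF$ we put
\[
M_n\defeq\sup_{f\in\cF}\emp_nf,\qquad \Lambda\defeq\limsup_{n\to\infty}M_n.
\]
\end{defi}

If $\cF$ is a class, so are $\cF-a\defeq\{f-a:f\in\cF\}$ and $\cone\cF\defeq\{bf:b>0,\ f\in\cF\}$. The sets defined below by quantifying over a class are analytic or coanalytic, hence measurable for the completion of any probability measure. We use completions and Borel versions without further comment. By the Hewitt--Savage zero-one law, $\Lambda$ is almost surely a constant in $[-\infty,\infty]$.

\subsection{Consistency}
The literature on ML compares an estimate either with the true value, following Wald, or with the maximum, following Huber. We shall use both comparisons.

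\begin{defi}
A sample $x_{1:n}$ \emph{refutes} $\cF$ if $\sum_{i\le n}f(x_i)<0$ for every $f\in\cF$. The class has \emph{Wald's property} if $nM_n\to-\infty$ almost surely.
\end{defi}

A sample refutes $\cF_A$ when $\theta$ is strictly more likely than every member of $A$. For $A=\Theta\setminus\{\theta\}$ this means that $\theta$ is the unique ML estimate. Eventual refutation of $\cF_{\Theta\setminus U}$ for every open $U\ni\theta$ means that every sequence of estimates at least as likely as $\theta$ converges to $\theta$. Wald's property for $\cF_A$ says that $\sup_{\theta'\in A}L_n(\theta')/L_n(\theta)\to0$ almost surely, which is the conclusion of \cite[Theorem 1]{Wald1949}.

\begin{defi}
Given the observations, a sequence $(\alpha_n)$ in $A$ is \emph{near-maximising} if $\emp_nf_{\alpha_n}\ge M_n-o(1)$.
\end{defi}

ML estimates are near-maximising. So are the approximate ML estimates of \cite{BH2019}, whose likelihood is $1-o(1)$ times the supremum.

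\begin{defi}[\cite{BH2019}]
A problem has \emph{distinctive likelihoods at $\theta$} if, for every neighbourhood $U$ of $\theta$, almost surely
\[
\limsup_{n\to\infty}\frac{\sup_{\theta'\notin U}L_n(\theta')}{\sup_{\theta'\in U}L_n(\theta')}<1.
\]
\end{defi}

\section{Phantoms}\label{Sec:Phantom}
In this section we define phantoms. It will be immediate that each of them bounds the maximised likelihood from below. The work lies in the converse: from functions chosen after seeing the data, we construct a single phantom that does at least as well in the population as they do on their samples.

\subsection{Phantoms as Lower Bounds}
\begin{defi}\label{D:phantom}
A Borel function $G:X\to[-\infty,\infty]$ is a \emph{phantom} of $\cF$ if, for every $k$ and $P^k$-almost every $x_{1:k}$, the following holds: for all real numbers $t_1<G(x_1),\ldots,t_k<G(x_k)$ there is an $f\in\cF$ with $f(x_i)>t_i$ for all $i\le k$.
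\end{defi}

Every member of $\cF$ is a phantom, and the set of phantoms depends on $P$ only through its null sets. If $G$ is a phantom with $G<\infty$ almost everywhere, then
\begin{equation}\label{Eq:lower}
M_n\ge\emp_nG\quad\text{for all $n$, almost surely.}
\end{equation}
In an estimation problem $G$ behaves like a rival with density $p_\theta e^G$. By Jensen's inequality, $PG>0$ requires this density to have mass greater than one.

As an example, which we call the \emph{interval problem}, let $P$ be uniform on $[0,1]$. For each finite union $E\subseteq[\frac13,1]$ of intervals with rational endpoints and total length $\frac13$, take a rival with density $2$ on $E$ and $\frac12$ elsewhere. Any finite subset of $[\frac13,1]$ lies in some $E$. Hence the function equal to $\log2$ on $[\frac13,1]$ and to $-\log2$ elsewhere is a phantom. Its mean is $\frac13\log2$, although every rival has mean log-likelihood ratio $-\frac13\log2$.

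\subsection{Extracting a Phantom}
Let $\cS$ be a countable algebra that generates the Borel sets of $X$. We call $g:X\to\setR$ \emph{adapted} if $\{g\le s\}\in\cS$ for every rational $s$. The next lemma allows the samples to be atypical, as they will be in Section~\ref{Sec:Exponent}.

\begin{lemma}\label{L:transfer}
Fix $c>0$, an algebra $\cS$ as above, and a countable list of classes. There are sets $\Omega_n\subseteq X^n$ with $P^n(\Omega_n^c)\le n^2e^{-cn}$ and the following property.

Let $n_j\to\infty$, let $Q_j$ be the empirical measure of a sample in $\Omega_{n_j}$, and suppose that $Q_j(S)\to Q(S)$ for all $S\in\cS$, where $Q\ll P$ is a probability measure. Let $h_j:X\to[-\infty,\infty)$ be Borel. Then, after passing to a subsequence, there is a Borel function $G$ such that:
\begin{enumerate}
\item $G$ is a phantom of every listed class that contains $h_j$ for all large $j$.
\item If $W$ is adapted and $h_j\le W$ on the $j$th sample for all large $j$, then $G\le W$ $P$-almost everywhere.
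\item For every adapted $g$ and every $R>0$,
\[
\limsup_{j\to\infty}Q_j\min\{(h_j-g)^+,R\}\le Q\min\{(G-g)^+,R\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each listed class, each $k$ and each $t\in\setQ^k$, consider the set
\[
B=\{x_{1:k}:\text{no $f$ in the class has $f(x_i)>t_i$ for all $i\le k$}\}.
\]
Enumerate these sets as $B_l\subseteq X^{k_l}$, $l\in\setN$. For each $m\in\setN$ choose a finite disjoint union $\Gamma_{l,m}$ of boxes with sides in $\cS$ such that $D_{l,m}\defeq B_l\triangle\Gamma_{l,m}$ has $P^{k_l}$-measure at most $e^{-\lambda}$, where $\lambda=m(2k_lc+1)$.

For $n\ge k=k_l$, let $U_{l,m}$ be the fraction of ordered $k$-tuples of distinct indices in $\{1,\ldots,n\}$ whose observations form a point of $D_{l,m}$. Put $r=\lfloor n/k\rfloor\ge n/(2k)$. As in \cite[Section 5]{Hoeffding1963}, $rU_{l,m}$ is the average, over all permutations of the sample, of a sum of $r$ independent indicators, one for each of $r$ consecutive blocks of length $k$. By Jensen's inequality $Ee^{\lambda rU_{l,m}}\le2^r$, so
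\[
\prob(U_{l,m}>1/m)\le2^re^{-(2kc+1)r}\le e^{-cn}.
\]
Let $\Omega_n$ be the set of samples with $U_{l,m}\le1/m$ for all $l,m\le n$ such that $k_l\le n$. It has the required probability. Tuples with a repeated index make up a fraction at most $k^2/n$ of all tuples, so for any sequence of samples as in the statement,
\begin{equation}\label{Eq:D}
\limsup_{j\to\infty}Q_j^{k_l}(D_{l,m})\le1/m\quad\text{for all $l,m$.}
\end{equation}

For rational $t$, let $\mu_{j,t}$ be the restriction of $Q_j$ to $\{h_j>t\}$. Pass to a subsequence along which $\mu_{j,t}(S)$ converges for all $t\in\setQ$ and $S\in\cS$. Each limit is finitely additive and bounded by $Q$, so it extends to a measure $\mu_t\le Q$. Let $u_t$ be a Borel density of $\mu_t$ with respect to $P$, and define
\[
G(x)\defeq\sup\{t\in\setQ:u_t(x)>0\},
\]
with $\sup\emptyset=-\infty$.

\emph{Part 1}: Let $B_l$ correspond to such a class and to $t\in\setQ^k$. For large $j$ the measure $\mu_{j,t_1}\otimes\cdots\otimes\mu_{j,t_k}$ gives no mass to $B_l$, because $h_j(x_i)>t_i$ for all $i$ at each of its atoms. It therefore gives $\Gamma_{l,m}$ mass at most $Q_j^k(D_{l,m})$. These product measures converge on boxes with sides in $\cS$, so by \eqref{Eq:D},
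\[
(\mu_{t_1}\otimes\cdots\otimes\mu_{t_k})(B_l)\le(\mu_{t_1}\otimes\cdots\otimes\mu_{t_k})(\Gamma_{l,m})+Q^k(D_{l,m})\le\frac1m+Q^k(D_{l,m}).
\]
Since $Q^k\ll P^k$, the right side tends to $0$ as $m\to\infty$. Hence, for $P^k$-almost every $x_{1:k}$ and every $t\in\setQ^k$ with $\prod_iu_{t_i}(x_i)>0$, some member of the class exceeds $t_i$ at each $x_i$. Given real numbers $s_i<G(x_i)$, we can choose rational $t_i>s_i$ with $u_{t_i}(x_i)>0$. So $G$ is a phantom.

\emph{Part 2}: For rational $t$ the set $\{W\le t\}$ is in $\cS$ and has $\mu_{j,t}$-measure $0$ for large $j$. Thus $u_t=0$ almost everywhere on it, which gives $G\le W$ almost everywhere.

\emph{Part 3}: For $S\in\cS$ and rational $t$ we have $\mu_t(S)\le Q(S\cap\{G\ge t\})$. Let $z$ and $\epsilon>0$ be rational, and put $S_i=\{i\epsilon<g\le(i+1)\epsilon\}$ for integers $i$. Then
\[
\limsup_{j\to\infty}Q_j(S_i\cap\{h_j-g>z\})\le\mu_{i\epsilon+z}(S_i)\le Q(S_i\cap\{G-g\ge z-\epsilon\}).
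\]
Sum over $|i|\le I$. The rest of $X$ is a set in $\cS$ whose $Q$-measure tends to $0$ as $I\to\infty$. Letting $I\to\infty$ and then $\epsilon\to0$ gives
\[
\limsup_{j\to\infty}Q_j(h_j-g>z)\le Q(G-g\ge z).
\]
This extends to real $z$ by approximation from below. Integrating over $0<z<R$ and applying Fatou's lemma to the bounded integrands completes the proof.
\end{proof}

\begin{lemma}\label{L:extract}
Fix a countable list of classes, an integrable $W\ge0$, and a countable set $\cG$ of real integrable functions. Almost surely the following holds. Whenever $n_j\to\infty$ and $h_j:X\to[-\infty,\infty)$ are Borel functions such that, for some constant $C$,
\[
h_j(\bx_i)\le CW(\bx_i)\quad\text{for all large $j$ and all $i\le n_j$,}
\]
there are a subsequence and a function $G$ with $PG^+<\infty$, which is a phantom of every listed class containing $h_j$ for all large $j$, and which along the subsequence satisfies
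\[
\limsup_j\emp_{n_j}h_j\le PG,\qquad
\limsup_j\emp_{n_j}(h_j-g)^+\le P(G-g)^+\quad(g\in\cG).
\]
\end{lemma}

\begin{proof}
Add the integer constants to $\cG$, and choose $\cS$ so that $W$ and all members of $\cG$ are adapted. Take $c=1$ in Lemma~\ref{L:transfer}. Almost surely $\bx_{1:n}\in\Omega_n$ for all large $n$, and the strong law of large numbers holds for the indicators of all sets in $\cS$ and for all functions $(CW-g-R)^+$ with $g\in\cG$ and $C,R\in\setN$.

On this event apply Lemma~\ref{L:transfer} with $Q=P$, taking $C$ to be an integer. Part 2 gives $G\le CW$, so $PG^+<\infty$. At the sample points,
\[
(h_j-g)^+\le\min\{(h_j-g)^+,R\}+(CW-g-R)^+.
\]
Part 3, followed by $R\to\infty$, gives the second inequality. With $g=-N$ it implies $\limsup_j\emp_{n_j}h_j\le P\max\{G,-N\}$, and $N\to\infty$ gives the first.
\end{proof}

\section{Leverage}\label{Sec:Leverage}
Lemma~\ref{L:extract} needs an integrable bound at the sample points. The classical choice is $\sup_ff^+$, which is infinite already for the normal distribution with unknown mean and variance. In this section we replace it by the leverage. We show that eventual refutation forces the leverage to be integrable, and that integrable leverage supplies the bound once each function is divided by the empirical mean of its negative part.

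\begin{defi}\label{D:leverage}
A sample $y_{1:t}$ \emph{outweighs} $x\in X$ if
\[
f(x)<\sum_{i=1}^tf^-(y_i)\quad\text{for every $f\in\cF$.}
\]
The \emph{leverage} $T(x)$ is the least $t\ge1$ for which $\bx_{1:t}$ outweighs $x$ with probability at least $\frac12$, and is $\infty$ if there is no such $t$.
\end{defi}

\begin{defi}\label{D:winning}
A \emph{winning phantom} for $\cF$ is an integrable phantom $G$ of $\cone\cF$ such that $PG\ge0$ and $G$ is not almost everywhere zero.
\end{defi}

Let $\sigma$ be the least $n\ge1$ for which $\bx_{1:n}$ refutes $\cF$.

\subsection{Two Necessary Conditions}
\begin{lemma}\label{L:reverse}
If, with positive probability, $\bx_{1:n}$ refutes $\cF$ for all large $n$, then $E\sigma<\infty$.
\end{lemma}

\begin{proof}
Choose $N$ such that, with probability $\delta>0$, $\bx_{1:n}$ refutes $\cF$ for all $n\ge N$. For $m\ge0$ define the events
\begin{align*}
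I_m&=\{\bx_{m+1:m+n}\text{ refutes $\cF$ for all $n\ge N$}\},\\
J_m&=\{\bx_{l+1:m}\text{ refutes $\cF$ for no $l$ with $0\le l\le m-N$}\}.
\end{align*}
They are independent, and $\prob(I_m)=\delta$. Refutation does not depend on the order of a sample, so reversing $\bx_{1:m}$ shows that $\prob(J_m)\ge\prob(\sigma>m)$. If $I_m$ occurs, then $J_{m'}$ fails for all $m'\ge m+N$. At most $N$ of the events $I_m\cap J_m$ can therefore occur, and
\[
\delta E\sigma=\delta\sum_{m\ge0}\prob(\sigma>m)\le\sum_{m\ge0}\prob(I_m\cap J_m)\le N.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:necessary}
If $E\sigma<\infty$, then $PT<\infty$ and $\cF$ has no winning phantom.
\end{lemma}

\begin{proof}
Let $t=\lfloor2E(\sigma|\bx_1=x)\rfloor$. Given $\bx_1=x$, Markov's inequality shows that $\sigma\le t$ with probability at least $\frac12$. On that event every $f\in\cF$ satisfies
\[
f(x)<\sum_{i=2}^\sigma f^-(\bx_i)\le\sum_{i=2}^{t+1}f^-(\bx_i).
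\]
So $T(x)\le t$, and $PT\le2E\sigma$.

Suppose that $G$ is a winning phantom. Put $s_n=\sum_{i\le n}G(\bx_i)$, and let $\nu$ be the least $n\ge1$ with $s_n\le0$. By Definition~\ref{D:phantom}, almost surely, whenever $s_n>0$ some member of $\cone\cF$ has a positive sum over $\bx_{1:n}$. Hence $\nu\le\sigma$, and Wald's identity gives $Es_\nu=PG\cdot E\nu\ge0$. As $s_\nu\le0$, we conclude that $s_\nu=0$ almost surely and $PG=0$. But then $G(\bx_1)<0$ with positive probability, and on that event $s_\nu<0$, a contradiction.
\end{proof}

\subsection{Sufficiency}
\begin{lemma}\label{L:envelope}
If $PT<\infty$, then almost surely, for all large $n$, every $f\in\cF$ satisfies $\emp_nf^->0$ and
\begin{equation}\label{Eq:envelope}
f(\bx_i)<32\,T(\bx_i)\,\emp_nf^-\quad\text{for all $i\le n$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $k\ge0$ and $i\le2^{k+2}$. Choose one of the index sets $\{1,\ldots,2^k\}$ and $\{2^k+1,\ldots,2^{k+1}\}$ that does not contain $i$. Cut from it $m=\lfloor2^k/T(\bx_i)\rfloor$ consecutive blocks of length $T(\bx_i)$, and let $N_{k,i}$ be the number of blocks whose observations outweigh $\bx_i$. Given $\bx_i$, this is a binomial variable with $m$ trials and success probability at least $\frac12$. By Hoeffding's inequality \cite{Hoeffding1963},
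\[
\prob(N_{k,i}\le m/4\,|\,\bx_i)\le e^{-m/8}\le2\exp\left(-\frac{2^k}{8T(\bx_i)}\right),
\]
which also holds when $m=0$. For $u>0$ we have $\sum_{k\ge0}2^ke^{-2^k/u}\le2\int_0^\infty e^{-s/u}\,ds=2u$. Therefore
\[
\sum_{k\ge0}\ \sum_{i\le2^{k+2}}\prob(N_{k,i}\le m/4)\le128\,PT<\infty.
\]
By the Borel--Cantelli lemma, almost surely $N_{k,i}>m/4$ for all large $k$ and all $i\le2^{k+2}$. This forces $m\ge1$, and so $m\ge2^k/(2T(\bx_i))$.

For such $k$, let $2^{k+1}\le n<2^{k+2}$ and $i\le n$. Then $N_{k,i}>n/(32T(\bx_i))$. The blocks are disjoint and lie in $\{1,\ldots,n\}$, so adding their inequalities gives $N_{k,i}f(\bx_i)<n\emp_nf^-$ for every $f\in\cF$. This implies \eqref{Eq:envelope} when $f(\bx_i)\ge0$, and otherwise \eqref{Eq:envelope} is trivial. Finally, $\emp_nf^-=0$ would give both $f(\bx_1)\ge0$ and, by \eqref{Eq:envelope}, $f(\bx_1)<0$.
\end{proof}

\begin{thm}\label{T:refute}
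For any class $\cF$ the following are equivalent:
\begin{enumerate}
\item With positive probability, $\bx_{1:n}$ refutes $\cF$ for all large $n$.
\item $E\sigma<\infty$.
\item The leverage is integrable and there is no winning phantom.
\item There is a $\rho\in(0,1)$ such that almost surely, for all large $n$,
\[
\emp_nf^+<\rho\,\emp_nf^-\quad\text{for every $f\in\cF$.}
\]
\end{enumerate}
In particular, the probability in condition 1 is either $0$ or $1$.
\end{thm}

\begin{proof}
$1\implies2$: Lemma~\ref{L:reverse}.

$2\implies3$: Lemma~\ref{L:necessary}.

$3\implies4$: Work on the events of Lemmas~\ref{L:envelope} and~\ref{L:extract}, the latter for the class $\cone\cF$, with $W=T$ and $\cG=\{0\}$. For large $n$ put $\rho_n=\sup_f\emp_nf^+/\emp_nf^-$, where a ratio with infinite denominator is $0$. Suppose that $\limsup_n\rho_n\ge1$. Choose $n_j\to\infty$ and $f_j\in\cF$ whose ratio at $n_j$ exceeds $1-1/j$, and set
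\[
h_j=\frac{f_j}{\emp_{n_j}f_j^-}\in\cone\cF.
\]
Then $\emp_{n_j}h_j^+>1-1/j$ and $\emp_{n_j}h_j>-1/j$, while $h_j\le32T$ at the sample points by \eqref{Eq:envelope}. Lemma~\ref{L:extract} gives a phantom $G$ of $\cone\cF$ with $1\le PG^+<\infty$ and $PG\ge0$. This is a winning phantom, contrary to assumption. So $\limsup_n\rho_n<1$ almost surely. By the Hewitt--Savage law this upper limit is a constant, and any $\rho$ strictly between it and $1$ will do.

$4\implies1$: The inequality in condition 4 implies $\emp_nf<0$.
\end{proof}

Neither half of condition 3 implies the other. The interval problem has a winning phantom, although its leverage is bounded, because any sample with two points in $[0,\frac13)$ outweighs every $x$. An example of the opposite kind is given in Section~\ref{Sec:Discrete}.

\section{Limits of Maximum Likelihood}\label{Sec:Limit}
We now apply Theorem~\ref{T:refute} to the shifted classes $\cF-a$. It shows that whenever the maximised average log-likelihood ratio stays bounded above, all well-fitting functions obey an integrable bound at the data. Phantoms then account for the limit of the maximum and for the limits of the estimates. At the end of the section we show that, under a moment condition, they also account for the error exponent.

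\subsection{The Maximised Likelihood}
\begin{lemma}\label{L:bounded}
If $\Lambda<\infty$, there is an integrable $W\ge1$ for which almost surely the following holds. Whenever $n_j\to\infty$ and $f_j\in\cF$ are such that $\emp_{n_j}f_j$ is bounded below for large $j$, there is a $C$ with $f_j(\bx_i)\le CW(\bx_i)$ for all large $j$ and all $i\le n_j$.
\end{lemma}

\begin{proof}
Fix a real $a>\Lambda$. The class $\cF-a$ is eventually refuted, so by Theorem~\ref{T:refute} its leverage $W$ is integrable and it satisfies condition 4 with some $\rho<1$. For large $j$ this gives
\[
(1-\rho)\,\emp_{n_j}(f_j-a)^-\le a-\emp_{n_j}f_j.
\]
So $\emp_{n_j}(f_j-a)^-$ is eventually bounded by some $C'$, and Lemma~\ref{L:envelope} gives $f_j(\bx_i)\le a+32C'W(\bx_i)$. Take $C=|a|+32C'$.
\end{proof}

\begin{thm}\label{T:limit}
For any class $\cF$, either $\limsup_nM_n=+\infty$ almost surely, or
\begin{equation}\label{Eq:formula}
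\lim_{n\to\infty}\ \sup_{f\in\cF}\emp_nf=\max\{PG:\text{$G$ is an integrable phantom of $\cF$}\}\quad\text{almost surely.}
\end{equation}
The maximum is attained, unless there is no integrable phantom, in which case it is read as $-\infty$. The second alternative holds if and only if, for some real $a$, the class $\cF-a$ has integrable leverage and no winning phantom.
\end{thm}

\begin{proof}
We have $\Lambda<\infty$ if and only if some $\cF-a$ is eventually refuted, which by Theorem~\ref{T:refute} is the stated condition. Assume that $\Lambda<\infty$. By \eqref{Eq:lower} and the strong law, every integrable phantom $G$ satisfies
\begin{equation}\label{Eq:liminf}
PG\le\liminf_{n\to\infty}M_n\le\Lambda\quad\text{almost surely.}
\end{equation}
If $\Lambda=-\infty$, there is consequently no integrable phantom, and \eqref{Eq:formula} holds.

If $\Lambda$ is finite, take $W$ from Lemma~\ref{L:bounded}. Fix one sequence of observations for which $\limsup_nM_n=\Lambda$ and the conclusions of Lemmas~\ref{L:bounded} and~\ref{L:extract} hold. Choose $n_j\to\infty$ and $f_j\in\cF$ with $\emp_{n_j}f_j\to\Lambda$. The two lemmas give a phantom $G$ with $PG^+<\infty$ and $PG\ge\Lambda$. This is a fixed integrable function, and \eqref{Eq:liminf} applied to it proves \eqref{Eq:formula}.
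\end{proof}

For a class of integrable functions, the theorem applied to $\{\pm(f-Pf):f\in\cF\}$ gives the exact limit of $\sup_f|\emp_nf-Pf|$ whenever its upper limit is finite. It thus also measures by how much a uniform law of large numbers fails.

\subsection{The Estimates}
Let $\cF=(f_\alpha)_{\alpha\in A}$ have finite $\Lambda$, and call an integrable phantom \emph{maximal} if its mean is $\Lambda$. Let the quantity of interest be a Borel map $\psi$ from $A$ to a compact metric space $K$. To estimate the parameter itself, take $\psi$ to be a topological embedding of $\Theta$ in the Hilbert cube.

\begin{defi}
A phantom \emph{sits at} $y\in K$ if it is a phantom of $\{f_\alpha:\psi(\alpha)\in V\}$ for every open $V\ni y$.
\end{defi}

\begin{thm}\label{T:estimates}
Suppose that $\Lambda$ is finite. Let $Y\subseteq K$ be the set of points at which some maximal phantom sits, and let $\cG$ be a countable set of real-valued maximal phantoms that is dense in $L^1(P)$ among all maximal phantoms. Almost surely:
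\begin{enumerate}
\item For every near-maximising sequence $(\alpha_n)$, all limit points of $\psi(\alpha_n)$ are in $Y$.
\item For every $y\in Y$ there is a near-maximising sequence with $\psi(\alpha_n)\to y$.
\item For every near-maximising sequence, $\inf_{g\in\cG}\emp_n|f_{\alpha_n}-g|\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(V_l)$ be a countable base of $K$, and put $\cF_l=\{f_\alpha:\psi(\alpha)\in V_l\}$. Work on the event that $M_n\to\Lambda$, that $\emp_ng\to\Lambda$ for all $g\in\cG$, and that Lemmas~\ref{L:bounded} and~\ref{L:extract} hold, with $\cF$ and all the $\cF_l$ listed. A sequence is then near-maximising if and only if $\emp_nf_{\alpha_n}\to\Lambda$.

\emph{Part 1}: Suppose that $\psi(\alpha_{n_j})\to y$. The two lemmas, applied to $f_{\alpha_{n_j}}$, give an integrable $G$ with $PG\ge\Lambda$ that is a phantom of every $\cF_l$ with $y\in V_l$. It is maximal by Theorem~\ref{T:limit}, and it sits at $y$.

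\emph{Part 2}: For each $l$ such that $\cF_l$ has a phantom of mean $\Lambda$, inequality \eqref{Eq:lower} gives $\sup_{f\in\cF_l}\emp_nf\to\Lambda$ almost surely. We may assume that this holds for all such $l$ at once, and hence for all basic neighbourhoods of all points of $Y$. Given $y\in Y$, choose $\alpha_n$ to come within $1/n$ of the supremum over a basic neighbourhood of $y$, and let that neighbourhood shrink to $y$ sufficiently slowly.

\emph{Part 3}: Every subsequence has a further subsequence $(n_j)$ for which Lemma~\ref{L:extract} yields a maximal phantom $G$. Since $|z|=2z^+-z$ and $Pg=PG=\Lambda$, each $g\in\cG$ satisfies
\[
\limsup_j\emp_{n_j}|f_{\alpha_{n_j}}-g|\le2P(G-g)^+=P|G-g|.
\]
The right side can be made arbitrarily small by the choice of $g$.
\end{proof}

In particular, if the maximal phantom $G$ is unique up to null sets, then $\emp_n|f_{\alpha_n}-G|\to0$. However freely the model overfits, its fitted values are then asymptotically a fixed function of the individual observation.

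\begin{cor}\label{C:Huber}
Consider an i.i.d.\ problem for which $\cF_\Theta$ has $\Lambda<\infty$, and let $\psi$ be an embedding of $\Theta$. Almost surely all near-maximising sequences converge to $\theta$ if and only if $Y=\{\psi(\theta)\}$. If $\psi(\theta)\notin Y$, then no ML or approximate ML estimator is consistent at $\theta$, even in probability.
\end{cor}

\begin{proof}
Here $\Lambda\ge0$, because $f_\theta=0$. The first claim follows from parts 1 and 2 and the compactness of $K$. For the second, convergence in probability would give almost sure convergence along a subsequence, contradicting part 1.
\end{proof}

To illustrate, write the Neyman--Scott problem \cite{NS1948} in i.i.d.\ form. An observation is $(u,z_1,z_2)$, where $u$ is uniform on $[0,1]$ and, given $u$, the $z_i$ are independent normal variables with mean $m(u)$ and variance $v$. Let $m$ range over the polynomials with rational coefficients, and let $\psi=v$ range over $[v_0/4,2v_0]$, where $v_0$ is the true variance. Let $G_v$ be the log-likelihood ratio with $m(u)$ replaced by $(z_1+z_2)/2$ in the numerator. The integrable function $\sup_vG_v$ bounds the class, so $\Lambda<\infty$. Polynomial interpolation shows that $G_v$ is a phantom sitting at $v$, and the case $k=1$ of Definition~\ref{D:phantom} shows that it is the largest one. Its mean is $1-\log(v/v_0)-v_0/(2v)$. Hence $\Lambda=\log2$ and $Y=\{v_0/2\}$, which recovers the familiar wrong limit.

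\subsection{The Error Exponent}\label{Sec:Exponent}
For $\cF_A$, the event $M_n\ge0$ says that the supremum of the likelihood over $A$ is at least the true likelihood. To find its probability we use two standard facts.

\begin{lemma}[{\cite[Sections 2.1.1 and 2.2.1]{DZ1998}}]\label{L:standard}
\leavevmode
\begin{enumerate}
\item For a finite Borel partition $\pi$ of $X$, let $H_\pi(Q)=\sum_{S\in\pi}Q(S)\log(Q(S)/P(S))$. Then $\prob(H_\pi(\emp_n)>c)\le(n+1)^{|\pi|}e^{-cn}$.
\item If $G:X\to[-\infty,\infty)$ has $Pe^{sG}<\infty$ for all $s>0$, then
\[
\lim_{n\to\infty}\frac1n\log\prob(\emp_nG\ge0)=\inf_{s>0}\log Pe^{sG}.
\]
\end{enumerate}
\end{lemma}

The second fact is the Cram\'er--Chernoff theorem. The value $-\infty$ is accommodated by conditioning each observation on $G>-\infty$.

\begin{thm}\label{T:exponent}
Let $\cF$ be a class such that $F=\sup_{f\in\cF}f^+$ satisfies $Pe^{sF}<\infty$ for all $s>0$. Then
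\[
\lim_{n\to\infty}\frac1n\log\prob(M_n\ge0)=\sup_G\ \inf_{s>0}\ \log Pe^{sG},
\]
where $G$ ranges over all phantoms of $\cF$.
\end{thm}

\begin{proof}
Every phantom satisfies $G\le F$ almost everywhere. The lower bound therefore follows from \eqref{Eq:lower} and part 2 of Lemma~\ref{L:standard}.

For the upper bound, let $c>0$ be such that
\begin{equation}\label{Eq:c}
\limsup_{n\to\infty}\frac1n\log\prob(M_n\ge0)>-c.
\end{equation}
It is enough to find a phantom $G$ with $Pe^{sG}\ge e^{-c}$ for all $s>0$.

Let $(\pi_m)$ be a refining sequence of finite partitions that generates the Borel sets. Let $\cS$ be the algebra of finite unions of their cells, and take $\Omega_n$ from Lemma~\ref{L:transfer} with $\cF$ listed. By dominated convergence there are $R_m>0$ with $P\exp((c+1)m(F-R_m)^+)\le e$. Markov's inequality then gives
\[
\prob\left(\emp_n(F-R_m)^+>1/m\right)\le e^{-cn}.
\]
Compare this bound, the bound on $\Omega_n^c$ and part 1 of Lemma~\ref{L:standard} with \eqref{Eq:c}. For each $j$ we find an $n_j\ge j$ and a sample in $\Omega_{n_j}$ whose empirical measure $Q_j$ satisfies
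\[
\sup_{f\in\cF}Q_jf\ge0,\qquad H_{\pi_m}(Q_j)\le c,\qquad Q_j(F-R_m)^+\le\frac1m\qquad(m\le j).
\]

Pass to a subsequence along which $Q_j$ converges on $\cS$, with limit $Q$. Then $H_{\pi_m}(Q)\le c$ for all $m$. The densities of $Q$ with respect to $P$ on the partitions $\pi_m$ thus form a uniformly integrable martingale. Its limit $q$ is the density of an extension of $Q$ to the Borel sets, and $P(q\log q)\le c$ by Fatou's lemma.

Choose $f_j\in\cF$ with $Q_jf_j\ge-1/j$, and let $G$ be the phantom given by Lemma~\ref{L:transfer}. For $m,N\in\setN$ write $[h]=\min\{\max\{h,-N\},R_m\}$. Since $f_j\le[f_j]+(F-R_m)^+$, part 3 of that lemma, with $g=-N$ and $R=R_m+N$, gives $Q[G]\ge-1/m$. By Jensen's inequality,
\[
\log\left(Pe^{sG}+e^{-sN}\right)\ge\log Pe^{s[G]}\ge sQ[G]-P(q\log q)\ge-\frac sm-c.
\]
Letting $m,N\to\infty$ completes the proof.
\end{proof}

\section{Distinctive Likelihoods}\label{Sec:Distinct}
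Refutation permits rivals to come arbitrarily close to the true likelihood, whereas Wald's property and distinctive likelihoods demand a margin. In this section we show that the difference is accounted for by one function, the zero phantom. We then specialise to discrete problems, where the criterion reduces to separation and the convergence of one series.

\subsection{A Converse to Wald's Theorem}
\begin{thm}\label{T:Wald}
For any class $\cF$ the following are equivalent:
\begin{enumerate}
\item $\cF$ has Wald's property.
\item With positive probability, $M_n<0$ for all large $n$.
\item The leverage is integrable, there is no winning phantom, and $0$ is not a phantom of $\cF$.
\item $\Lambda<0$.
\end{enumerate}
\end{thm}

\begin{proof}
$4\implies1\implies2$ is immediate.

$2\implies3$: The first two assertions follow from Theorem~\ref{T:refute}, and the third from \eqref{Eq:lower}.

$3\implies4$: Theorem~\ref{T:refute} gives $\Lambda\le0$. If $\Lambda=0$, Theorem~\ref{T:limit} gives an integrable phantom of mean $0$. It is either almost everywhere zero or winning, and both cases are excluded.
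\end{proof}

\begin{cor}\label{C:distinct}
An i.i.d.\ problem has distinctive likelihoods at $\theta$ after every restriction of $\Theta$ to a Borel set containing $\theta$ if and only if $\cF_{\Theta\setminus U}$ satisfies condition 3 for every open $U\ni\theta$. If $\theta$ is isolated, the problem has distinctive likelihoods at $\theta$ if and only if $\cF_{\Theta\setminus\{\theta\}}$ satisfies condition 3.
\end{cor}

\begin{proof}
The supremum of the likelihood over a neighbourhood of $\theta$ is at least $L_n(\theta)$, so Wald's property gives distinctive likelihoods in every restriction. Conversely, $\{\theta\}$ is a neighbourhood of $\theta$ in the restriction to $\{\theta\}\cup(\Theta\setminus U)$, so distinctive likelihoods there give condition 2 for $\cF_{\Theta\setminus U}$. If $\theta$ is isolated, we may take $U=\{\theta\}$, and this restriction is the original problem.
\end{proof}

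\subsection{Discrete Problems}\label{Sec:Discrete}
When $X$ is countable we take densities with respect to counting measure and write $p=p_\theta$. Call $A\subseteq\Theta$ \emph{separated} if its distributions are at total variation distance bounded away from zero from $P$. The role of finite entropy in the next theorem is classical; see \cite{Hannan1960}.

\begin{thm}\label{T:discrete}
Let $X$ be countable and let $A\subseteq\Theta$ be Borel. Then $\cF_A$ has Wald's property if and only if $A$ is separated and $\sum_xp(x)T(x)<\infty$. If $P$ has finite entropy, separation alone is sufficient.
\end{thm}

\begin{proof}
If $A$ is not separated, some sequence in $\cF_A$ tends to $0$ pointwise on the support of $P$. Then $0$ is a phantom, and Wald's property fails.

Suppose that $A$ is separated, and let $G$ be an integrable phantom of $\cone\cF_A$. Enumerate the support of $P$. Every finite sample from the support has positive probability, so there are $b_k>0$ and $f_k\in\cF_A$ with $b_kf_k>G-1/k$ at its first $k$ points (at all of them, if there are fewer). Since $f_k\le\log(1/p)$, we may pass to a subsequence along which $b_k\to b\in[0,\infty]$ and $f_k\to f$ pointwise on the support, with values in $[-\infty,\infty)$.

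Fatou's lemma gives $Pe^f\le1$. Moreover, $f$ is not identically zero, since otherwise the total variation distances $P(1-e^{f_k})^+$ would tend to $0$. As $z<e^z-1$ for $z\ne0$, it follows that $Pf<0$. If $b=\infty$ then $f\ge0$, which is therefore impossible. If $0<b<\infty$, then $G\le bf$ and $PG<0$. If $b=0$, then $G\le0$. In no case is $G$ winning. The same argument with all $b_k=1$ shows that every integrable phantom of $\cF_A$ has negative mean. The first claim now follows from Theorem~\ref{T:Wald}.

If $P$ has finite entropy, then $M_n\le\emp_n\log(1/p)$ gives $\Lambda<\infty$, and Theorem~\ref{T:limit} gives $\Lambda<0$.
\end{proof}

Together with Corollary~\ref{C:distinct}, this decides which discrete i.i.d.\ problems with isolated parameter values have distinctive likelihoods.

For the two remaining examples, let $P$ be a distribution on $\setN=\{1,2,\ldots\}$ with infinite entropy and with $0<p(x)\le\frac14$ for all $x$. The rivals $\frac12(P+\delta_y)$, $y\in\setN$, are separated, so by the proof above they have no winning phantom. They all satisfy $f^-\le\log2$, however, so $T(y)\ge\log_2(1/(2p(y)))$ and the leverage is not integrable.

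Finally, we compare our criterion with the classical ones. The grouping of \cite{KW1956} and the normalisation of \cite{Huber1967}, combined as in \cite{Perlman1972}, lead to the following sufficient condition on a set $A$ of rivals: for some $k\in\setN$ and some $b:A\to[1,\infty)$, the variable
\begin{equation}\label{Eq:classical}
\sup_{\alpha\in A}\ \frac1{b(\alpha)}\sum_{i=1}^kf_\alpha(\bx_i)
\end{equation}
has integrable positive part and negative expectation. This condition is not necessary, even if it is applied to finitely many pieces of $A$ separately.

\begin{thm}\label{T:example}
There is a discrete i.i.d.\ problem in which the set $A$ of all rivals of $\theta$ has Wald's property, but every finite partition of $A$ has a part that fails the condition on \eqref{Eq:classical} for all $k$ and $b$.
\end{thm}

\begin{proof}
With $P$ as above, choose integers $1\le m_y<y$, for $y\ge2$, that tend to infinity so slowly that $\sum_yp(y)/p(m_y)<\infty$. Let $A=\{2,3,\ldots\}$. Rival $y$ gives probability $p(x)/2$ to each $x<m_y$, and all of its remaining probability, which is at least $\frac12$, to $y$. Its total variation distance from $P$ is at least $\frac14$, so $A$ is separated.

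The function $f_y$ is negative except at $y$, and $f_y(m_y)=-\infty$. Hence $T(1)=1$, and any sample containing $m_y$ outweighs $y$, so that $T(y)\le\lceil1/p(m_y)\rceil$. The leverage is integrable, and Theorem~\ref{T:discrete} gives Wald's property.

In a finite partition of $A$, some part $A'$ has $\sum_{y\in A'}p(y)\log(1/p(y))=\infty$. Fix $k$ and $b$, and consider \eqref{Eq:classical} over $A'$. For any sample, $\sum_{i\le k}f_y(\bx_i)=-k\log2$ for all large $y$. If $b$ is unbounded on $A'$, the supremum is therefore non-negative.

If instead $b\le B$ on $A'$, consider for each $y\in A'$ with $m_y\ge2$ the event that $\bx_1=y$ and $\bx_2=\cdots=\bx_k=1$. It has probability $p(y)p(1)^{k-1}$, and on it the positive part of the supremum is at least $(\log(1/p(y))-k\log2)^+/B$. These events are disjoint, so the positive part is not integrable.
\end{proof}

\end{document}
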